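# ON THE NUMBER OF CUTS NEEDED IN DOUBLY POSITIVE SEMIDEFINITE PROGRAMMING RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a quadratically constrained quadratic program (QCQP) in $n$ bounded variables, the doubly-positive semidefinite programming (SDP) relaxation adds $n(n-1)/2$ nonnegativity constraints to the basic one. We ask how many of them must be kept, if they are chosen for the instance at hand, to match the bound that all of them give with tolerance $\varepsilon$. We prove that the worst-case answer is $(1+o(1))\,n/(32\varepsilon^2)$ when $n\to\infty$, $\varepsilon\to0$ and $\varepsilon=n^{-o(1)}$. In this regime, the same number is necessary and sufficient to come within a factor $1+\varepsilon$ of the doubly-positive bound for binary problems with a positive semidefinite objective. The constant becomes $1/24$ when triangle cuts with positive coefficients are added, and $(k-1)/(16k)$ for positive clique cuts on up to $k$ variables. The sharp upper bounds are existence results. A simple cutting-plane procedure attains the order $n/\varepsilon^2$.

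*Mathematics subject classification:* 90C20, 90C22, 90C26, 05C50.

*Key words:* Doubly nonnegative matrix, Semidefinite programming, Cutting planes, Sparsification.

## 1. Introduction

Consider a feasible quadratically constrained quadratic program

$$\begin{aligned}\text{Maximize}\quad&x^TQ_0x+c_0^Tx\\ \text{Subject to}\quad&x^TQ_ix+c_i^Tx=b_i,\quad i=1,\dots,m,\\&-e\le x\le e,\end{aligned}\tag{1.1}$$

where $x\in\Re^n$, each $Q_i$ is symmetric, and $e$ is the all-ones vector. Its basic SDP relaxation is

$$\begin{aligned}\text{Maximize}\quad&Q_0\cdot X+c_0^Tx\\ \text{Subject to}\quad&Q_i\cdot X+c_i^Tx=b_i,\quad i=1,\dots,m,\\&X_{jj}\le1,\quad j=1,\dots,n,\\&\begin{bmatrix}X&x\\x^T&1\end{bmatrix}\succeq0.\end{aligned}\tag{1.2}$$

The doubly-positive relaxation works with $y=(x+e)/2$ and also requires the matrix $Y$ that replaces $yy^T$ to be entrywise nonnegative. Fu, Ge and Ye [6] showed that this amounts to adding to (1.2) the cuts

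$$Y_{ij}=\tfrac14(1+X_{ij}+x_i+x_j)\ge0,\qquad1\le i<j\le n.\tag{1.3}$$

They proved that these cuts give no improvement on homogeneous problems. For binary problems with a positive semidefinite objective, they bounded the improvement due to (1.3) and to the triangle cuts

$$\tfrac14(1+X_{ij}+X_{jl}+X_{il})\ge0,\qquad1\le i<j<l\le n.\tag{1.4}$$

Their motivation was the cost of so many constraints. A cutting-plane code, however, keeps only a selection of them; see, e.g., Helmberg and Rendl [7]. This leads to our question: *how many of the cuts are needed to obtain the strength of all of them?*

We show that about $n/(32\varepsilon^2)$ of the cuts (1.3) give a bound at least as good as the full system $Y_{ij}\ge-\varepsilon$, whatever the data and however large $m$ is. The constant $1/32$ is optimal when $\varepsilon\to0$ with $\varepsilon=n^{-o(1)}$. For the $\Theta(n^3)$ cuts (1.3)–(1.4), the optimal constant in this regime is $1/24$. Both statements are cases of Theorem 4.1.

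The closest earlier work is that of de Carli Silva, Harvey and Sato [5]. They extended the sparsification theorem of Batson, Spielman and Srivastava [3] and obtained near-optimal solutions with $O(n/\varepsilon^2)$ nonzero entries for a class of SDPs, with applications to theta-type graph parameters. Saunderson [13] treats more general cones. The order $n/\varepsilon^2$ of our upper bound follows from this line of work. Applied directly to the multipliers of the cuts, [3] gives about $n/(4\varepsilon^2)$, and its upper eigenvalue estimate alone corresponds to $n/(16\varepsilon^2)$. To reach the true constants, we exploit the fact that each cut involves few variables.

Our rounding argument draws on the discrepancy approach to sparsification of Reis and Rothvoss [12], Jambulapati, Reis and Tian [8], and Lau, Wang and Zhou [9]. The way it divides the error follows Lehner's formula from free probability [10]; see also [15]. Our lower bound adapts the random-walk test vectors that Srivastava and Trevisan [14] used to extend the Alon–Boppana bound [11] to weighted graphs of large girth; see also [4]. We need no girth assumption.

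In the last section, we extend the results to relative error, to very small tolerances, and to cuts with signs.

## 2. The Basic SDP Relaxation with a Linear Number of Cuts

For a feasible point $(X,x)$ of (1.2), let $\bar X$ be the block matrix in (1.2) with all diagonal entries raised to 1. It is positive semidefinite and depends affinely on $(X,x)$. For $S\subseteq\{1,\dots,n\}$, let $a_S\in\Re^{n+1}$ be the indicator vector of $S$ if $|S|$ is odd, and of $S\cup\{n+1\}$ if $|S|$ is even. The *positive clique cut* of $S$ is

$$f_S(X,x):=\tfrac18\left(a_S^T\bar Xa_S-1\right)\ge0;\tag{2.1}$$

see Barahona and Mahjoub [2]. It is valid for (1.1). Indeed, $f_S(xx^T,x)$ is affine in each $x_j$, and it is nonnegative on $\{-1,1\}^n$ because the square of an odd integer is at least 1.

For $k\ge2$, let $\mathcal C_k$ be the family of cuts (2.1) with $2\le|S|\le k$. Thus $\mathcal C_2$ is (1.3), and $\mathcal C_3$ consists of (1.3) and (1.4). We use two optimal values:

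- $v(E)$, the value of (1.2) with $f_S\ge0$ added for $S\in E$;
- $v_k(\varepsilon)$, the value of (1.2) with $f_S\ge-\varepsilon$ added for all $S\in\mathcal C_k$.

In particular, $v_2(0)$ is the doubly-positive bound.

**Definition 2.1.** *$N_k(n,\varepsilon)$ is the least $N$ such that every feasible problem (1.1) in $n$ variables has a set $E\subseteq\mathcal C_k$ with $|E|\le N$ and $v(E)\le v_k(\varepsilon)$.*

Let $\mathcal K_\zeta$ be the compact convex set of feasible points of (1.2) with objective value at least $\zeta$. There are finitely many sets $E$. Hence, to prove $N_k(n,\varepsilon)\le N$, it suffices to find for each $\zeta>v_k(\varepsilon)$ a set of at most $N$ cuts that no point of $\mathcal K_\zeta$ satisfies simultaneously.

The following procedure does this with the regularizer of Allen-Zhu, Liao and Orecchia [1]. Put $\beta=2\varepsilon/(k+1)$, $\mu=\sqrt{k+1}/(3\varepsilon)$, and

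$$F(W)=\max\left\{W\cdot P+2\mu\operatorname{tr}P^{1/2}:\ P=\bar X+\beta I,\ (X,x)\in\mathcal K_\zeta\right\}.$$

Start with $W=0$ and $E=\emptyset$, and stop at once if $\mathcal K_\zeta$ is empty. In each round, compute a maximizer. If it satisfies $f_S\ge-\varepsilon$ for all $S\in\mathcal C_k$, return it. Otherwise choose any $S\in\mathcal C_k$ with $f_S<-\varepsilon$, add $S$ to $E$, and add $a_Sa_S^T$ to $W$.

**Theorem 2.1.** *Let $0<\varepsilon\le1/8$ and $T=\lceil\sqrt{k+1}\,(n+1)/(4\varepsilon^2)\rceil$. Within $T$ rounds, the procedure either returns a point showing $v_k(\varepsilon)\ge\zeta$ or produces a set $E$ with $v(E)<\zeta$. In particular, $N_k(n,\varepsilon)\le T$.*

*Proof.* Consider a round with maximizer $P=U^2$, $U\succ0$, and chosen vector $a=a_S$. Then $a^TPa\le1-6\varepsilon$, so $a^TUa\le\|a\|\le3\varepsilon\mu$. Therefore

$$V:=\left(U^{-1}-aa^T/\mu\right)^{-1}=U+\frac{Uaa^TU}{\mu-a^TUa}\succ0.$$

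For every feasible $P'$, optimality of $P$ gives $(W+\mu U^{-1})\cdot(P'-P)\le0$. Also, $2\operatorname{tr}P'^{1/2}\le V^{-1}\cdot P'+\operatorname{tr}V$. Hence

$$F(W+aa^T)\le(W+\mu U^{-1})\cdot P+\mu\operatorname{tr}V=F(W)+\frac{a^TPa}{1-a^TUa/\mu}\le F(W)+1-3\varepsilon.$$

Since $F(0)\le2\mu(n+1)\sqrt{1+\beta}<3\varepsilon T$, after $T$ rounds we have $F(W)<T$. A point of $\mathcal K_\zeta$ satisfying all the chosen cuts would give $W\cdot P\ge T$, so there is none. □

## 3. Sparse Multipliers

In this section, we prove the matrix inequality behind the sharp upper bound. A *$k$-pattern* is a nonzero vector $a\in\{0,\pm1\}^{n+1}$ with at most $k$ nonzero entries among its first $n$. We call the index $n+1$ the *root*. For weights $p=(p_a)$, write $M(p)=\sum_ap_aaa^T$.

**Theorem 3.1.** *For every $k\ge2$ and $\xi>0$, there are $\eta_0>0$ and $n_0$ with the following property. Let $0<\eta\le\eta_0$ and $n\ge n_0$, and let $p$ be a probability vector on the $k$-patterns. Then there are a probability vector $w$, supported within the support of $p$, and a diagonal matrix $\Lambda\succeq0$ such that*

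$$|\operatorname{supp}w|\le\left(\frac{4(k-1)}k+\xi\right)\frac n{\eta^2},\qquad M(w)\preceq(1+\eta)M(p)+\Lambda,\qquad\operatorname{tr}\Lambda\le\xi\eta.$$

The proof assigns a cap $\delta_a$ to each pattern and moves almost all weights to $0$ or to their caps. It moves them in directions that cancel the part of $aa^T$ shared by many patterns. This cancellation produces the factor $(k-1)/k$.

*Proof.* Constants in $O(\cdot)$ depend only on $k$. Fix a small $\gamma>0$, let $n\ge\gamma^{-2}$, and let $\eta\le\gamma^2$ be small in terms of $k$ and $\gamma$. It suffices to prove the statement with $O(\gamma)$ in place of $\xi$ and $1+(1+O(\gamma))\eta$ in place of $1+\eta$, since $\eta$ can then be rescaled.

**Step 1: Preprocessing.** The theorem of [3] states the following. If $A=\sum_iv_iv_i^T$ has order $N$ and $0<\beta<1$, there are $s_i\ge0$, at most $\lceil N/\beta^2\rceil$ of them nonzero, with

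$$A\preceq\sum_is_iv_iv_i^T\preceq\left(\frac{1+\beta}{1-\beta}\right)^2A.$$

Apply it to the vectors $\sqrt{p_a}\,(a,1)$ with $\beta=\gamma\eta$. The last coordinate shows that the new weights sum to at least 1, so normalizing them preserves the upper bound. At the cost of a factor $1+O(\gamma\eta)$, we may thus assume $|\operatorname{supp}p|\le2n/(\gamma\eta)^2$. From now on, only patterns in this support are considered.

Next, split each index into as few copies as possible so that each copy is used by at most $\lceil\gamma^{-4}\eta^{-2}\rceil$ patterns. There are now $n'=(1+O(\gamma^2))n$ indices, of which $O(\gamma^2n)$ are copies of the root. It suffices to prove the inequality after splitting, because merging the copies sends a diagonal matrix to a diagonal matrix with the same trace.

Call a pair of indices *frequent* if it lies in the supports of more than $\gamma^5/\eta^2$ patterns. Each index belongs to $O(\gamma^{-9})$ frequent pairs. The frequent pairs inside the support of $a$ divide that support into connected components. We call the restrictions of $a$ to these components its *blocks*, and write $h\in a$ when $h$ is a block of $a$. Thus $a=\sum_{h\in a}h$. By the degree bound, the set $\mathcal H$ of all blocks satisfies $|\mathcal H|\le Kn$, where $K$ depends only on $k$ and $\gamma$.

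**Step 2: Choice of the caps.** Put $s=k/(2(k-1))\le1$. Given positive numbers $(r_h)_{h\in\mathcal H}$, define

$$\ell_a=\sum_{h\in a}r_h,\qquad\theta_{ah}=\frac{r_h}{\ell_a},\qquad\delta_a=\frac{s\eta}{\ell_a},\qquad q_a=\min\{p_a,\delta_a\},$$

$$\nu_h=\sum_{a\ni h}q_a(\theta_{ah}+\gamma),\qquad z_h=\frac1{\nu_h}\sum_{a\ni h}q_a\theta_{ah}\,a,\qquad V_a=\sum_{h\in a}r_h(a-z_h)(a-z_h)^T,$$

$$D=\eta\left(\operatorname{Diag}M(q)+I/n\right),\qquad G_0=(1-s)\eta M(q)+s\eta\sum_h\nu_hz_hz_h^T+\gamma D.$$

Here $\operatorname{Diag}$ keeps the diagonal part of a matrix, so $\operatorname{tr}D=O(\eta)$. For each $h$, expanding the left side gives

$$\sum_{a\ni h}q_a\theta_{ah}(a-z_h)(a-z_h)^T\preceq\sum_{a\ni h}q_a\theta_{ah}aa^T-\nu_hz_hz_h^T.$$

Summing over $h$ and using $\delta_ar_h=s\eta\theta_{ah}$, we obtain

$$G_0+\sum_aq_a\delta_aV_a\preceq\eta M(q)+\gamma D.\tag{3.1}$$

Since $aa^T\preceq(k+1)\operatorname{Diag}(aa^T)$, it follows that

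$$\gamma D\preceq G_0\preceq(k+2)D.\tag{3.2}$$

Moreover, $(\eta/n)I\preceq D\preceq2\eta I$. Hence the continuous map $r\mapsto(h^TG_0^{-1}h)_h$ takes its values in a fixed compact box inside the positive orthant. By Brouwer's theorem, we can fix $r$ so that

$$r_h=h^TR_0h\quad\text{for all }h\in\mathcal H,\qquad R_0:=G_0^{-1}.$$

By (3.2), $1/D_{ii}\le(k+2)r_h$ whenever $h_i\ne0$.

We shall use the next observation twice. Suppose that $R\succ0$ satisfies

$$\operatorname{tr}(DRDR)\le n'/\gamma^2.\tag{3.3}$$

Call $a$ *good for $R$* if $|R_{ij}|\sqrt{D_{ii}D_{jj}}\le\gamma$ whenever $i$ and $j$ lie in different blocks of $a$. By (3.3), at most $n'/\gamma^4$ pairs violate this inequality. A pair lying in different blocks of a pattern is not frequent. Therefore *at most $\gamma n'/\eta^2$ patterns are not good for $R$*. For a good pattern $a$,

$$|h^TRh'|\le O(\gamma)\sqrt{r_hr_{h'}}\qquad\text{for distinct }h,h'\in a.\tag{3.4}$$

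By (3.2), the observation applies to $R_0$.

**Step 3: The number of caps to be filled.** We claim that

$$T:=\sum_a\frac{q_a}{\delta_a}\le\left(\frac{4(k-1)}k+O(\gamma)\right)\frac n{\eta^2}.\tag{3.5}$$

Since $z_h^TR_0z_h\ge2z_h^TR_0h-r_h$, we have

$$n'=G_0\cdot R_0\ge\eta\sum_aq_a\ell_a\phi_a,$$

where

$$\phi_a=\frac1{\ell_a}\left[(1-s)\,a^TR_0a+s\sum_{h\in a}\theta_{ah}\left(2a^TR_0h-r_h\right)\right]-s\gamma.$$

If $a$ has a block $h$ supported on a single root copy, put $\theta_a^0=\theta_{ah}$. Otherwise put $\theta_a^0=0$. There are at most $k$ other blocks, so $\sum_h\theta_{ah}^2\ge(1-2\theta_a^0)/k$. Note that $1-s+s/k=1/2$. For a pattern that is good for $R_0$, (3.4) now gives

$$\phi_a\ge1-s+s\sum_{h\in a}\theta_{ah}^2-O(\gamma)\ge\tfrac12-\theta_a^0-O(\gamma).$$

Every pattern has $|\phi_a|=O(1)$, by the Cauchy–Schwarz inequality, and $\eta q_a\ell_a\le\eta^2$. So the patterns that are not good cause a total error of $O(\gamma n)$. Also, by (3.2),

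$$\eta\sum_aq_a\ell_a\theta_a^0\le\sum_{\text{root copies }i}D_{ii}(R_0)_{ii}\le O(\gamma^2n)/\gamma.$$

Since $\eta\sum_aq_a\ell_a=s\eta^2T$, we conclude that $(\frac12-O(\gamma))s\eta^2T\le(1+O(\gamma))n$. This proves (3.5).

**Step 4: An extremal choice of weights.** Let $\kappa=1+O(\gamma)$, with $1\le\kappa\le2$, be a number to be specified in Step 5. Let $\mathcal U$ be the polytope of vectors $u$ satisfying

$$0\le u_a\le\delta_a,\qquad u_a=\delta_a\ \text{ if }q_a=\delta_a,\qquad\sum_au_a=\sum_aq_a,\qquad\sum_a\frac{u_a}{\delta_a}=T.$$

For $u\in\mathcal U$ and $t\ge0$, set

$$G(u,t)=G_0+tD-M(u-q)+\kappa\sum_a\big[q_a\delta_a-u_a(\delta_a-u_a)\big]V_a.$$

Write $R=G(u,t)^{-1}$ and $g_h=h^TRh/r_h$. On the domain where $G(u,t)\succ0$ and all $g_h<1+\gamma$, consider

$$\Phi(u,t)=n't+\gamma^2\operatorname{tr}(DR)+\frac{\gamma^2}{|\mathcal H|}\sum_h\frac1{1+\gamma-g_h}.$$

Since $G(q,0)\succeq G_0$, the point $(q,0)$ is in the domain and $\Phi(q,0)\le2\gamma n'$. On the set where $\Phi\le2\gamma n'$, the matrix $R$ is bounded and each $g_h$ stays away from $1+\gamma$. This set is therefore compact, and $\Phi$ has a minimizer $(u,t)$ with $t\le2\gamma$. We fix it.

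The right derivative of $\Phi$ in $t$ is nonnegative there. Since $\partial_tR=-RDR$, this yields $0\le n'-\gamma^2\operatorname{tr}(DRDR)$. Thus $R$ satisfies (3.3).

**Step 5: Few weights lie strictly between their bounds.** Let $\mathcal F$ be the set of patterns that are good for $R$ and satisfy $0<u_a<\delta_a$. For $\omega\in\Re^{\mathcal F}$,

$$G(u+\lambda\omega,t)=G(u,t)-\lambda G_1+\lambda^2G_2,$$

where

$$G_1=M(\omega)+\kappa\sum_a\omega_a(\delta_a-2u_a)V_a,\qquad G_2=\kappa\sum_a\omega_a^2V_a.$$

Up to second order in $\lambda$, the inverse is $R+\lambda RG_1R+\lambda^2R(G_1RG_1-G_2)R$. Let $\mathcal L\subseteq\Re^{\mathcal F}$ be the subspace defined by

$$\sum_a\omega_a=\sum_a\frac{\omega_a}{\delta_a}=0,\qquad\sum_{a\ni h}\omega_a=0\ \text{ and }\ h^TRG_1Rh=0\quad\text{for all }h\in\mathcal H.$$

Its codimension is at most $2Kn+2$. For $\omega\in\mathcal L$, small steps of either sign stay in the domain, and no $g_h$ changes to first order. The coefficient of $\lambda^2$ in $\Phi(u+\lambda\omega,t)$ is therefore $H\cdot(G_1RG_1-G_2)$, where

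$$H=\gamma^2R\left(D+\frac1{|\mathcal H|}\sum_h\frac{hh^T}{r_h(1+\gamma-g_h)^2}\right)R\succ0.$$

Define a Euclidean norm on square matrices by $\|B\|_*^2=\operatorname{tr}(HBRB^T)$, and put $\sigma_a=H\cdot V_a$. We have $\sigma_a>0$, because $\|z_h\|_\infty<1$ implies $a\ne z_h$. Minimality gives

$$\|G_1\|_*^2\ge\kappa\sum_a\sigma_a\omega_a^2\qquad\text{for }\omega\in\mathcal L.\tag{3.6}$$

On the other hand, the equations $\sum_{a\ni h}\omega_a=0$ show that on $\mathcal L$,

$$G_1=\sum_a\omega_aB_a,\qquad B_a:=\sum_{h\in a}(a-z_h)h^T+\kappa(\delta_a-2u_a)V_a.$$

We bound the two parts of $B_a$ for $a\in\mathcal F$. First, by $g_h<1+\gamma$ and (3.4),

$$\Big\|\sum_{h\in a}(a-z_h)h^T\Big\|_*^2=\sum_{h,h'\in a}(h^TRh')\,(a-z_h)^TH(a-z_{h'})\le(1+O(\gamma))\sigma_a.$$

Secondly, every pattern $b$ satisfies $b^TRb=O(\ell_b)$. By convexity,

$$z_h^TRz_h\le\frac1{\nu_h}\sum_{b\ni h}q_b\theta_{bh}\,b^TRb=O(r_h/\gamma).$$

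Hence $R\cdot V_a=O(\ell_a^2/\gamma)$. Since $V_a\succeq0$,

$$\delta_a^2\|V_a\|_*^2\le\delta_a^2(H\cdot V_a)(R\cdot V_a)=O(\eta^2/\gamma)\,\sigma_a.$$

As $\eta\le\gamma^2$, the two bounds give $\|B_a\|_*^2\le(1+C\gamma)\sigma_a$. The constant $C$ depends only on $k$, and not on the choice of $\kappa\in[1,2]$. We take $\kappa=1+(C+1)\gamma$.

Consider the positive semidefinite form $\|\sum_a\omega_aB_a\|_*^2$ on $\Re^{\mathcal F}$ in the coordinates $\sqrt{\sigma_a}\,\omega_a$. Its trace is at most $(\kappa-\gamma)|\mathcal F|$. By (3.6), it has at least $|\mathcal F|-2Kn-2$ eigenvalues of size at least $\kappa$. Thus, for small $\eta$,

$$|\mathcal F|\le4(Kn+1)/\gamma\le\gamma n/\eta^2.$$

**Step 6: Conclusion.** The vector $w=u+p-q$ is a probability vector. It has the same support as $u$, because $p_a>q_a$ forces $u_a=\delta_a$. At most $T$ patterns have $u_a=\delta_a$. Every other pattern in the support either lies in $\mathcal F$ or is not good for $R$. So $|\operatorname{supp}w|\le T+O(\gamma)n/\eta^2$, and (3.5) gives the required count.

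Finally, $G(u,t)\succ0$, $t\le2\gamma$ and (3.1) give

$$M(w)-M(p)\preceq G_0+tD+\kappa\sum_aq_a\delta_aV_a\preceq\kappa\eta M(p)+4\gamma D.$$

Take $\Lambda=4\gamma D$, whose trace is $O(\gamma\eta)$. □

## 4. How Many Cuts the Doubly-Positive SDP Model Needs

We can now answer our question. For the lower bound, divide $\{1,\dots,n\}$ into classes $I_1,\dots,I_k$ whose sizes differ by at most one. A *transversal* is a set with exactly one element in each class. Consider the binary problem

$$\begin{aligned}\text{Maximize}\quad&1-\mathbb E_S\,f_S(xx^T,x)\\ \text{Subject to}\quad&x_j^2=1,\quad j=1,\dots,n,\end{aligned}\tag{4.1}$$

where $S$ is a uniformly random transversal. Up to an additive constant, this has the form (1.1). Clearly $v_k(\varepsilon)\le1+\varepsilon$ for (4.1).

To find a better point when few cuts are imposed, we use vectors that are positively correlated along the edges of a given graph.

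**Lemma 4.1.** *Let $\Gamma$ be a graph with degrees $d_i$, let $L\ge2$ be an integer, and let $0<\alpha_i\le\alpha\le1$ satisfy $\alpha_i^2d_i\le1$. There are entrywise nonnegative unit vectors $u_i$ such that $u_i^Tu_j=0$ whenever $i$ and $j$ are at distance at least $2L$, and*

$$u_i^Tu_j\ge\frac{1-1/L}{1+\alpha^2}\,(\alpha_i+\alpha_j)\qquad\text{for every edge }ij.$$

*Proof.* Let $P$ be the stochastic matrix with $P_{ij}=\alpha_i^2$ on edges and the remaining mass on the diagonal. Define

$$u_i(l)=\Big(\frac1L\sum_{t=0}^{L-1}(P^t)_{il}\Big)^{1/2},\qquad\hat u_i(l)=\Big(\frac1L\sum_{t=0}^{L-2}(P^t)_{il}\Big)^{1/2}.$$

Then $\|u_i\|=1$, $\|\hat u_i\|^2=1-1/L$, and $u_i$ is supported within distance $L-1$ of $i$. For an edge $ij$ and any $l$,

$$u_i(l)\ge A:=\max\{\hat u_i(l),\alpha_i\hat u_j(l)\},\qquad u_j(l)\ge B:=\max\{\hat u_j(l),\alpha_j\hat u_i(l)\}.$$

We have $A\ge\alpha_iB$ and $B\ge\alpha_jA$. Expanding $(A-\alpha_iB)(B-\alpha_jA)\ge0$ gives

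$$(1+\alpha^2)\,u_i(l)u_j(l)\ge\alpha_jA^2+\alpha_iB^2\ge\alpha_j\hat u_i(l)^2+\alpha_i\hat u_j(l)^2.$$

Summing over $l$ completes the proof. □

Our main theorem is the following.

**Theorem 4.1.** *Fix $k\ge2$, and let $n\to\infty$ and $\varepsilon\to0^+$. Then*

$$N_k(n,\varepsilon)\le\left(\frac{k-1}{16k}+o(1)\right)\frac n{\varepsilon^2}.$$

*If in addition $\varepsilon=n^{-o(1)}$, then*

$$N_k(n,\varepsilon)=\left(\frac{k-1}{16k}+o(1)\right)\frac n{\varepsilon^2}.$$

*Proof.* First, we prove the upper bound. Let $\zeta>v_k(\varepsilon)$, and assume that $\mathcal K_\zeta$ is nonempty. Each of its points has $f_S<-\varepsilon$ for some $S\in\mathcal C_k$. By the minimax theorem, there is a probability vector $p$ on $\mathcal C_k$ with $\sum_Sp_Sf_S<-\varepsilon$ throughout $\mathcal K_\zeta$. Equivalently, $M(p)\cdot\bar X<1-8\varepsilon$ there.

Fix $\xi>0$ and apply Theorem 3.1 with $\eta=8\varepsilon/(1+\xi)$. Since $\bar X\succeq0$ has unit diagonal, every point of $\mathcal K_\zeta$ satisfies

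$$1+8\sum_Sw_Sf_S=M(w)\cdot\bar X\le(1+\eta)(1-8\varepsilon)+\xi\eta<1.$$

It therefore violates a cut in $E=\operatorname{supp}w$. Moreover,

$$|E|\le\left(\frac{4(k-1)}k+\xi\right)\frac{(1+\xi)^2n}{64\varepsilon^2}.$$

As $\xi$ is arbitrary, the upper bound follows.

Next, we prove the lower bound. Fix $0<\rho<(k-1)/(16k)$ and let $E\subseteq\mathcal C_k$ have $|E|\le\rho n/\varepsilon^2$. We show that $v(E)>1+\varepsilon$ for (4.1) when $n$ is large. Fix a large integer $L$ and put $\gamma=1/L$.

Join two indices if they lie in a common member of $E$. This graph has average degree at most $d:=k(k-1)\rho/\varepsilon^2$. Call an index a *hub* if its degree exceeds $d/\gamma^2$; there are at most $\gamma^2n$ hubs. Delete all edges at hubs, and apply Lemma 4.1 to the resulting graph with

$$\alpha_i=(d_i+\gamma^2d)^{-1/2},\qquad\alpha=\frac1{\gamma\sqrt d}=o(1).$$

Put $\tau_i=-2k^2\alpha$ for hubs and $\tau_i=2(k-1)(1-2\gamma)\alpha_i$ for the other indices. By convexity, the mean of the $\alpha_i$ is at least $((1+\gamma^2)d)^{-1/2}$. The hubs affect the mean of the $\tau_i$ by $O(\gamma^2\alpha)$. Hence

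$$\frac1n\sum_i\tau_i\ge(1-O(\gamma))\frac{2(k-1)}{\sqrt d}.\tag{4.2}$$

Let $\chi=0$ for odd $k$ and $\chi=1/k$ for even $k$. Take a unit vector $s_0$ and, orthogonal to it, a regular simplex $s_1',\dots,s_k'$ centered at the origin with $\|s_c'\|^2=1-1/k-\chi^2$. Set $s_c=s_c'-\chi s_0$ for $c=1,\dots,k$. Then $\|s_c\|^2=1-1/k$ and $s_c^Ts_{c'}=-\sigma$ for $c\ne c'$, where

$$\sigma=\frac1k\quad(k\text{ odd}),\qquad\sigma=\frac{k-2}{k(k-1)}\quad(k\text{ even}).$$

Let $\bar X$ be the Gram matrix of the unit vectors

$$v_i=\left(\sqrt{1+\frac{\tau_i}{k-1}}\;s_c,\ \sqrt{\frac{1-\tau_i}k}\;u_i\right)\quad(i\in I_c),\qquad v_{n+1}=(s_0,0).$$

We check that it satisfies all cuts in $E$. Since $u_i^Tu_j\ge0$, a set $S$ of size $r$ satisfies

$$8f_S\ge\begin{cases}(r-1)(1-r\sigma)-o(1),&r\text{ odd},\\ r\,(1-2\chi-(r-1)\sigma)-o(1),&r\text{ even}.\end{cases}$$

The main term is positive for $2\le r<k$ and zero for $r=k$. It improves by at least 1 if two elements of $S$ lie in the same class. So, for large $n$, all cuts of non-transversal sets hold.

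For a transversal $S$, we use that $s_1+\dots+s_k$ equals $0$ for odd $k$ and $-s_0$ for even $k$. This gives

$$8f_S=\psi_S-\frac1k\sum_{i\in S}\tau_i+\frac2k\sum_{\substack{i,j\in S\\i<j}}\sqrt{(1-\tau_i)(1-\tau_j)}\;u_i^Tu_j,\qquad0\le\psi_S=O(\alpha^2).\tag{4.3}$$

If $S$ contains a hub, then $\sum_{i\in S}\tau_i<0$, so $f_S\ge0$. If $S\in E$ contains no hub, Lemma 4.1 shows that the last term of (4.3) is at least

$$(1-o(1))(1-\gamma)\,\frac{2(k-1)}k\sum_{i\in S}\alpha_i\ge\frac1k\sum_{i\in S}\tau_i.$$

Again $f_S\ge0$.

Finally, we evaluate the objective. For each $i$, at most $(1+d/\gamma^2)^{2L}=n^{o(1)}$ indices $j$ have $u_i^Tu_j\ne0$. The mean of the last term of (4.3) over all transversals is therefore at most $n^{-1+o(1)}=o(\varepsilon)$. Also $\psi_S=o(\varepsilon)$. By (4.2),

$$-8\,\mathbb E_Sf_S\ge(1-O(\gamma)-o(1))\,2\varepsilon\sqrt{\frac{k-1}{k\rho}}.$$

For small $\gamma$ and large $n$, this exceeds $8\varepsilon$. Thus $v(E)>1+\varepsilon\ge v_k(\varepsilon)$. □

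A small example shows why $E$ must depend on the instance. Let $k=2$, maximize $-Y_{ij}$, and suppose that the single cut $\{i,j\}$ is left out. Place $v_i,v_j,v_{n+1}$ at mutual angles $2\pi/3$, and set all other vectors equal to $-v_{n+1}$. All remaining cuts hold, and the objective value is $1/8$. Hence, for $\varepsilon<1/8$, a set chosen before seeing the data must contain every pair.

## 5. Extensions to Other Error Measures and Cuts

### 5.1. Relative error for binary problems

As in [6, Section 4], consider maximizing $(x^T,1)\,Q\,(x^T,1)^T$ subject to $x_j^2=1$ for all $j$, where $Q\in\Re^{(n+1)\times(n+1)}$. Here the tolerance can be replaced by a relative error in the bound.

**Proposition 5.1.** *Let $n\to\infty$ and $\varepsilon\to0^+$ with $\varepsilon=n^{-o(1)}$. In the worst case over $Q\succeq0$, the least size of a set $E\subseteq\mathcal C_k$ with $v(E)\le(1+\varepsilon)v_k(0)$ is*

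$$(1+o(1))\frac n{32\varepsilon^2}\quad\text{for }k=2,\qquad(1+o(1))\frac n{24\varepsilon^2}\quad\text{for }k=3.$$

*The same holds if $Q$ ranges over graph Laplacians with nonnegative weights.*

*Proof.* Let $J$ be the all-ones matrix of order $n+1$. It has $f_S=1$ for $|S|\in\{2,3\}$, and $Q\cdot J\ge0$. If $\bar X$ satisfies all cuts with tolerance $\varepsilon$, then $(\bar X+\varepsilon J)/(1+\varepsilon)$ satisfies them exactly. Thus $v_k(\varepsilon)\le(1+\varepsilon)v_k(0)$, and Theorem 4.1 gives the upper bound.

For $|S|\in\{2,3\}$, we have $1-f_S=\frac14\sum(1-\bar X_{ij})$, where the sum runs over the three pairs in the support of $a_S$. So the objective of (4.1) is a Laplacian form with nonnegative weights, and $v_k(0)\le1$. The proof of Theorem 4.1 gives $v(E)>1+\varepsilon$ when $|E|\le\rho n/\varepsilon^2$, for any fixed $\rho<(k-1)/(16k)$ and large $n$. □

### 5.2. Very small tolerances

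Without the assumption $\varepsilon=n^{-o(1)}$, we still obtain the order of $N_2$.

**Proposition 5.2.** *For $n\ge32$ and $0<\varepsilon\le1/80$,*

$$N_2(n,\varepsilon)>\min\left\{\frac{n^2}{32},\ \frac n{6400\,\varepsilon^2}\right\}.$$

*Hence $N_2(n,\varepsilon)=\Theta(\min\{n^2,n/\varepsilon^2\})$ in this range.*

*Proof.* Use (4.1) with $k=2$. Put $\Delta=\min\{n/2,\,1/(400\varepsilon^2)\}$ and $t=\Delta^{-1/2}$, so that $20\varepsilon\le t\le1/4$. Let $|E|\le\Delta n/16$. At most $n/8$ indices have degree above $\Delta$ in $E$; set $u_i=0$ for these.

Take orthonormal vectors $g,g',o_1,\dots,o_n$, and let $u_{n+1}=(g+g')/\sqrt2$. For the remaining indices, set

$$u_i=\frac{g+o_i}{\sqrt8}\quad(i\in I_1),\qquad u_j=\frac{1-t}{\sqrt2\,(2+t^2)}\,(g'-tg+o_j')\quad(j\in I_2).$$

Here $o_j'$ is $t\sum_{i\in I_1,\,ij\in E}o_i$, completed to a unit vector by a multiple of $o_j$. Then $\|u_i\|^2=u_i^Tu_{n+1}$ for all $i$. So the vectors $2u_i-u_{n+1}$ have unit length, and their Gram matrix has $Y_{ij}=u_i^Tu_j$.

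These entries are nonnegative within each class and zero on the transversals in $E$. They are at most $-t/11$ on all other transversals with $u_i,u_j\ne0$, which make up at least $3/5$ of all transversals. The remaining transversals have $Y_{ij}=0$. Therefore $v(E)>1+t/20\ge1+\varepsilon$. The matching upper bound follows from Theorem 2.1 and $|\mathcal C_2|<n^2$. □

### 5.3. Cuts with signs

The cut $\frac18(a^T\bar Xa-1)\ge0$ is valid for every $k$-pattern $a$ with an odd number of nonzero entries. For $k=2$, these cuts include the four McCormick inequalities of each pair, obtained from $(1\pm x_i)(1\pm x_j)\ge0$. For $k=3$, they include all triangle inequalities of the cut polytope. Definition 2.1 applies to any such family in place of $\mathcal C_k$.

**Proposition 5.3.** *Theorem 2.1 and the upper bound of Theorem 4.1 hold for every such family. For the family of all McCormick inequalities on pairs of distinct variables, the constant $1/32$ is optimal when $n\to\infty$, $\varepsilon\to0^+$ and $\varepsilon=n^{-o(1)}$.*

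*Proof.* The proofs of the upper bounds do not use the signs of the entries of $a$.

For the lower bound, take $k=2$ in the proof of Theorem 4.1 and replace the Gram matrix $U$ of the vectors $u_i$ by $(1-\gamma)U+\gamma I$. The positive cuts in $E$ still hold, since $(1-\gamma)^2>1-2\gamma$, and the estimate of the objective is unchanged. Now $x_i=-\frac12+o(1)$ and $-o(1)\le X_{ij}\le1-\gamma/2+o(1)$ for $i\ne j$. Hence $1-x_i-x_j+X_{ij}$ and $1\pm(x_i-x_j)-X_{ij}$ are positive for large $n$, so all the other McCormick inequalities hold. □

In particular, $(1+o(1))\,n/(24\varepsilon^2)$ cuts suffice for the full system of triangle inequalities. For $k\ge3$, we have proved the constant optimal only for the positive family $\mathcal C_k$. Whether it remains optimal when signed cuts may also be selected is left open.
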